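\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cc}{\mathtt c}
\newcommand{\bc}{\bar{\mathtt c}}
\newcommand{\vv}{\mathtt v}
\newcommand{\yy}{\mathtt y}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title[Convex tubes and SBV-like regularity]{Convex tubes of optimal rays and SBV-like regularity for $\partial_t u+H(\nabla u)=0$ with convex Hamiltonian}
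\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $u$ be the viscosity solution of $\partial_t u+H(\nabla u)=0$ in $(0,\infty)\times\R^d$, with $H:\R^d\to\R$ convex and a Lipschitz initial datum. If $H$ is differentiable, we prove that the measure $\dive \nabla H(\nabla u(t))$ has a Cantor part for at most countably many times $t$, and that the masses of these Cantor parts are locally summable over $t$. No uniform convexity of $H$ and no BV regularity of the velocity are assumed. This removes the additional hypotheses in a theorem of Bianchini and Tonon.

If $H$ is not differentiable, we define the velocity through the Steiner point of the set of minimizers in the Lax formula. Outside countably many times, the singular part of its divergence is then concentrated where the minimizer is not unique. An example shows that in this case it need not be concentrated on a rectifiable set.

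Both results come from an estimate valid at every fixed time. The main idea is that a compact family of optimal rays whose end points have a unique minimizer can be covered by convex tubes of total volume comparable to the volume swept by the rays, with a constant independent of the cost. We deduce this from a covering theorem for sets which are order convex with respect to a convex cone.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{S_intro}

Let $H:\R^d\to\R$ be a convex function, let $g:\R^d\to\R$ be Lipschitz, and consider the Cauchy problem
\begin{equation}
\label{E_HJ}
\partial_t u+H(\nabla u)=0,\qquad u(0,\cdot)=g.
\end{equation}
Its viscosity solution is given by the Lax formula for the convex cost $\cc:=H^*$,
\begin{equation}
\label{E_Lax}
u(t,x)=\min_{y}\bigg\{g(y)+t\,\cc\bigg(\frac{x-y}{t}\bigg)\bigg\}.
\end{equation}
We write $Y(t,x)$ for the set of minimizers. The segments joining $(0,y)$ to $(t,x)$, $y\in Y(t,x)$, are the \emph{optimal rays}. Their speed $|x-y|/t$ is bounded by a constant $\Lambda$ depending only on $H$ and on the Lipschitz constant of $g$. Let
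\[
U_t:=\big\{x: Y(t,x)\text{ is a singleton}\big\},\qquad \Sigma_t:=\R^d\setminus U_t .
\]
For $x\in U_t$ and $0\le s\le t$, let $X_{t,s}(x)$ be the position at time $s$ of the ray ending in $(t,x)$.

For a general convex cost the direction of the rays has very little regularity. What is available is the \emph{area estimate}
\begin{equation}
\label{E_area_intro}
|X_{t,s}(A)|\ge (s/t)^d\,|A|,\qquad A\subset U_t \text{ compact},
\end{equation}
where $|\cdot|$ is the Lebesgue measure. Estimates of this kind were developed in \cite{BG,Car,CD}. They are the basis of the Sudakov decomposition of Bianchini and Daneri for norms \cite{BD} and of Bianchini and Bardelloni for convex costs \cite{BB}; for a recent use in compactness questions see \cite{Comp}. They imply that the divergence of the velocity of the rays is a measure. However \eqref{E_area_intro} is empty when $|A|=0$, so it does not describe the singular part of this measure.

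One expects the singular part to consist of shocks only, except at isolated or countably many instants. Ambrosio and De Lellis proved this for $d=1$ and uniformly convex $H\in C^2$ \cite{AD}; see also \cite{Rob}. Bianchini, De Lellis and Robyr extended the result to every dimension, again for uniformly convex $H\in C^2$ \cite{BDR}. Their proof uses that $u(t)$ is semiconcave, so that the theory of monotone maps \cite{AA} applies to $\nabla u(t)$. For a smooth convex $H$, Bianchini and Tonon showed that $\dive\nabla H(\nabla u(t))$ has a Cantor part for only countably many $t$, provided that $\nabla H(\nabla u(t))$ is BV for all $t$ and that the Lagrangian satisfies further hypotheses \cite{BT}. We refer to \cite{Bia} for a survey.

In this paper we prove the statement of \cite{BT} without these assumptions. We obtain it from a quantitative estimate which holds at each fixed time and, as the results of \cite{BB}, needs neither smoothness nor strict convexity of the cost.

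To state the result we have to choose a velocity also where $Y(t,x)$ is not a singleton, because $\Sigma_t$ can have positive measure. Let $\yy(t,x)$ be the Steiner point of $\conv Y(t,x)$, whose definition is recalled in Section \ref{Ss_steiner}, and set
\begin{equation}
\label{E_velocity}
\vv(t,x):=\frac{x-\yy(t,x)}{t}.
\end{equation}
Then $\vv\in\partial H(\nabla u)$ wherever $u(t)$ is differentiable. In particular $\vv(t)=\nabla H(\nabla u(t))$ a.e.\ if $H$ is differentiable. The distribution
\begin{equation}
\label{E_mt}
m_t:=\frac dt\,\mathcal L^d-\dive\vv(t)=\frac1t\dive\yy(t)
\end{equation}
is a non negative Radon measure (Proposition \ref{P_div}). We denote by $\kappa_t$ the restriction to $U_t$ of its singular part with respect to $\mathcal L^d$. Throughout the paper, $C_d$ is a constant depending only on $d$, which may change from line to line.

\begin{theorem}
\label{T_main}
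Let $H:\R^d\to\R$ be convex and let $g$ be Lipschitz. Then the following holds.
\begin{enumerate}
\item For all $0<s<t$ and every compact set $A\subset U_t$,
\begin{equation}
\label{E_main_est}
m_t(A)\le C_d\Big(\frac ts\Big)^d\,\frac{|X_{t,s}(A)|}{t-s}.
\end{equation}
\item For all $t>0$ and every compact set $A\subset U_t$ with $|A|=0$,
\begin{equation}
\label{E_two_sided}
\limsup_{s\nearrow t}\frac{|X_{t,s}(A)|}{t-s}\le\kappa_t(A)\le C_d\liminf_{s\nearrow t}\frac{|X_{t,s}(A)|}{t-s}.
\end{equation}
\item For all $T,R>0$,
\begin{equation}
\label{E_sum}
\sum_{t\in[T,2T]}\kappa_t\big(B(0,R)\big)\le\frac{C_d}{T}\,(R+2\Lambda T)^d .
\end{equation}
\end{enumerate}
In particular, for all but countably many $t>0$ the singular part of $\dive\vv(t)$ is concentrated on $\Sigma_t$.
\end{theorem}

By Point (2), $\kappa_t$ is up to a dimensional constant the rate at which volume is focused on negligible sets at time $t$. For a differentiable Hamiltonian it is the Cantor part in the usual sense.

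\begin{theorem}
\label{T_C1}
Let $H:\R^d\to\R$ be convex and differentiable, and let $g$ be Lipschitz. For every $t>0$ the set $\Sigma_t$ is covered by countably many Lipschitz hypersurfaces, and
\[
\dive\nabla H(\nabla u(t))=f_t\,\mathcal L^d-\vartheta_t\,\mathcal H^{d-1}\llcorner_{\Sigma_t}-\kappa_t ,
\]
where $f_t\in L^1_{\rm loc}$, $f_t\le d/t$, $\vartheta_t\ge0$ is bounded, and $\kappa_t$ vanishes on sets of finite $\mathcal H^{d-1}$-measure. The Cantor parts $\kappa_t$ satisfy \eqref{E_sum}, and $\kappa_t=0$ for all but countably many $t$.
\end{theorem}

Exceptional times occur already for $d=1$ and $H(p)=p^2/2$ (Example \ref{Ex_times}). The differentiability of $H$ cannot be dropped from Theorem \ref{T_C1}. Indeed, for $H(p)=|p_2|$ in the plane, the singular part of $\dive\vv(t)$ can fail to be concentrated on a rectifiable set for a set of times of positive measure (Example \ref{Ex_nonrect}).

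The two theorems rest on the following property of the optimal rays. A \emph{symmetric body} is a compact convex set $S=-S$ with non empty interior.

\begin{theorem}
\label{T_tubes}
Let $H:\R^d\to\R$ be convex and let $g$ be Lipschitz. Let $0<s<t$, let $A\subset U_t$ be compact and let $\delta>0$. Then there are countably many points $x_i\in A$ and symmetric bodies $S_i\subset\R^d$ such that the sets
\begin{equation}
\label{E_Ai}
A_i:=\big\{x\in A:\ X_{t,\sigma}(x)-X_{t,\sigma}(x_i)\in S_i\ \text{ for all }\sigma\in[s,t]\big\}
\end{equation}
cover $A$, and
\begin{equation}
\label{E_tubes}
\sum_i|S_i|\le C_d\Big(\frac ts\Big)^d|X_{t,s}(A)|+\delta .
\end{equation}
\end{theorem}

Thus each ray stays in a single convex tube during the whole interval $[s,t]$. Every such covering satisfies $\sum_i|S_i|\ge|X_{t,s}(A)|$, so \eqref{E_tubes} is optimal up to the multiplicative factor. For the quadratic cost one can take balls, by Minty's Lipschitz parametrization of monotone sets \cite{AA}; for smooth non degenerate costs see \cite{MPW}. Theorem \ref{T_tubes} replaces this parametrization for a general convex cost, by letting the shape of $S_i$ vary from tube to tube.

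As a further application, we characterize the optimal transference plans whose interpolation has a bounded density. The marginals may both be singular.

\begin{corollary}
\label{C_transport}
Let $\cc:\R^d\to\R$ be strictly convex, and let $\pi$ be an optimal plan for the cost $\cc(x-y)$ between two compactly supported probabilities. Let $\mu_{1/2}$ be the image of $\pi$ under $(y,x)\mapsto(x+y)/2$, and set
\[
[\pi]:=\sup\bigg\{\frac{\pi\big((y+S)\times(x+S)\big)}{|S|}:\ x,y\in\R^d,\ S\text{ symmetric body}\bigg\}.
\]
Then $[\pi]\le\|\mu_{1/2}\|_\infty\le C_d[\pi]$, where $\|\mu_{1/2}\|_\infty=\infty$ if $\mu_{1/2}$ has no bounded density.
\end{corollary}

\subsection{Description of the approach}
\label{Ss_approach}

Once \eqref{E_main_est} is known, the exceptional times are counted as in \cite{AD,BDR}. If $\kappa_t\ne0$, then a set of rays of positive measure ends in a negligible set at time $t$. Families of rays obtained in this way at different times are essentially disjoint. For uniformly convex $H$, an inequality of the type \eqref{E_main_est} is \cite[Lemma 4.3]{BDR}, where it comes from a pointwise comparison between a trace and a determinant. In our setting there is no matrix to work with.

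We argue instead on each tube. If the minimization in \eqref{E_Lax} is restricted to a convex set, then the divergence theorem bounds the mass of $m_t$ in a homothetic convex set. This gives $m_t(A_i)\le C_d|S_i|/(t-s)$, whatever the shape of $S_i$. Hence \eqref{E_main_est} follows from Theorem \ref{T_tubes}.

To construct the tubes we start from the formulation of \cite{BB}. The epigraph of $t\,\cc(x/t)$ is a convex cone $\mathcal C\subset\R^{d+2}$. In \cite{BB} the elements of the decomposition are described through projections of the sets
\[
[w,w']:=(w+\mathcal C)\cap(w'-\mathcal C),
\]
where $w,w'$ are points of the graph of $u$ over the same ray. These sets have empty interior. We move $w$ down and $w'$ up by a small amount $\eps$, so that each ray is contained in a set $[w,w']$ with non empty interior, which we call a \emph{diamond}. After a small quadratic perturbation of the cost, all these diamonds lie in a set $Z$ whose volume is of order $\eps$ times the volume swept by the rays. Moreover $Z$ is \emph{order convex}, i.e.\ $[w,w']\subset Z$ whenever $w,w'\in Z$. We then apply the following theorem.

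\begin{theorem}
\label{T_diamonds}
Let $\mathcal C\subset\R^N$ be a closed convex cone with non empty interior and containing no line. Let $Z\subset\R^N$ be a measurable order convex set with $|Z|<\infty$. Then there are countably many diamonds $K_i$ such that every diamond contained in $Z$ is contained in one of the $K_i$, and
\[
\sum_i|K_i|\le C_N|Z| .
\]
The constant depends only on $N$, and not on $\mathcal C$.
\end{theorem}

Diamonds are translates of the Macbeath regions of $\mathcal C$. The closest earlier result we know is the economic cap covering theorem of Ewald, Larman and Rogers \cite{ELR} and B\'ar\'any and Larman \cite{BL}; for recent versions see \cite{AFM,Paf}. We borrow from it the use of a maximal disjoint family of shrunken regions. The difference is that two intersecting diamonds in $Z$ can have unrelated shapes. If $\mathcal C$ is a quadrant, the diamonds are the rectangles parallel to the axes, and Carleson's example \cite{Carl} shows that the conclusion is false for general open sets $Z$.

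Order convexity allows us to select disjoint diamonds which fill a fixed fraction of $Z$ and which control all the diamonds passing through them. We then shrink the remaining diamonds and repeat. At the $k$-th step the constants have grown polynomially in $k$, while the volume has decreased exponentially.

\subsection{Structure of the paper}

Section \ref{S_notation} fixes the setting and reduces the problem to a finite cost and a datum on a compact set. In Section \ref{S_area} we prove the version of the area estimate that we need, and deduce that $m_t\ge0$ together with the first inequality in \eqref{E_two_sided}. Section \ref{S_diamonds} contains the proof of Theorem \ref{T_diamonds} and is independent of the rest. In Section \ref{S_tubes} we prove Theorem \ref{T_tubes} and Corollary \ref{C_transport}. Section \ref{S_proof} contains the proofs of Theorems \ref{T_main} and \ref{T_C1} and the two examples.

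\section{Notations and setting}
\label{S_notation}

We write $B(x,r)$ for the open Euclidean ball. If $S$ is a symmetric body, $\|\cdot\|_S$ is the norm whose unit ball is $S$. Countable families may be finite or empty.

\subsection{Reduction to a finite cost and a compact set}
\label{Ss_reduction}

Let $L$ be the Lipschitz constant of $g$. Since $H$ is finite, $\cc=H^*$ is superlinear. Fix $v_0$ with $\cc(v_0)<\infty$. If $y\in Y(t,x)$ and $v=(x-y)/t$, then $\cc(v)\le\cc(v_0)+L|v-v_0|$, and this gives the bound $|v|\le\Lambda$. Moreover
\begin{equation}
\label{E_touch}
u(t,x+th)-u(t,x)\le t\big(\cc(v+h)-\cc(v)\big)\qquad\text{for all }h\in\R^d .
\end{equation}
If $u(t)$ is differentiable at $x$, it follows that $\nabla u(t,x)\in\partial\cc(v)$, i.e.\ $v\in\partial H(\nabla u(t,x))$. The latter set is convex, so it also contains $\vv(t,x)$.

The Legendre transform of $H(p)+(|p|-L)_+^2$ is the finite convex function
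\[
\hat\cc(v)=\min_w\Big\{\cc(w)+L|v-w|+\tfrac14|v-w|^2\Big\},
\]
and it is strictly convex if $H$ is differentiable \cite[Theorems 16.4 and 26.3]{Roc}. Since
\[
g(x-tv)+tL|v-w|\ge g(x-tw),
\]
the joint minimum in $(v,w)$ of $g(x-tv)+t\big(\cc(w)+L|v-w|+\frac14|v-w|^2\big)$ is attained only for $v=w$. Hence replacing $\cc$ with $\hat\cc$ changes neither $u$ nor $Y$. Finally, for $t\le T$ and $|x|<R$ the set $Y(t,x)$ does not change if we minimize only over $|y|\le R+\Lambda T$.

All our statements are local, so it is enough to prove them in the following setting, which we adopt from now on:
\begin{equation}
\label{E_setting}
\begin{gathered}
\cc:\R^d\to\R\text{ is convex},\quad F\subset\R^d\text{ is compact and non empty},\\
g:F\to\R\text{ is Lipschitz},\\
u(t,x)=\min_{y\in F}\big\{g(y)+\bc(t,x-y)\big\},\qquad \bc(t,z):=t\,\cc(z/t).
\end{gathered}
\end{equation}
The objects $Y$, $U_t$, $\Sigma_t$, $X_{t,s}$, $\yy$, $m_t$ are defined as before. The function $\bc$ is convex and $1$-homogeneous on $(0,\infty)\times\R^d$, and therefore subadditive.

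The multifunction $Y(t,\cdot)$ has closed graph and takes values in $F$. Hence $\{x:Y(t,x)\subset O\}$ is open whenever $O$ is open. In particular $U_t$ is Borel and $X_{t,s}$ is continuous on $U_t$.

\begin{lemma}
\label{L_rays}
Let $y\in Y(t,x)$, $0<s<t$ and $z=y+\frac st(x-y)$. Then $y\in Y(s,z)$. If $x\in U_t$, or if $\cc$ is strictly convex, then $Y(s,z)=\{y\}$.

Consequently, an optimal ray which meets the ray of a point of $U_t$ at a positive time lies on the same line.
\end{lemma}

\begin{proof}
For $y'\in F\setminus\{y\}$ we have
\begin{align*}
g(y')+\bc(s,z-y')+\bc(t-s,x-z)&\ge g(y')+\bc(t,x-y')\\
&\ge g(y)+\bc(t,x-y)\\
&=g(y)+\bc(s,z-y)+\bc(t-s,x-z).
\end{align*}
The first inequality is strict if $\cc$ is strictly convex, and the second one is strict if $x\in U_t$. For the last assertion, note that the common point of the two rays has a unique minimizer, which is the initial point of both.
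\end{proof}

\subsection{The Steiner point}
\label{Ss_steiner}

Fix $t>0$. The support function
\[
\mathtt h(x,e):=\max\big\{e\cdot y:\ y\in Y(t,x)\big\}
\]
is upper semicontinuous in $(x,e)$ and convex in $e$. Let $E_e$ be the set of $x$ such that $\mathtt h(x,\cdot)$ is differentiable at $e$. Equivalently, $x\in E_e$ if the maximum is attained at a single point $y_e(x)$, and then $y_e(x)=\nabla_e\mathtt h(x,e)$. The set $\{(x,e):x\in E_e\}$ and the map $(x,e)\mapsto y_e(x)$ are Borel, and $E_0=U_t$.

Let $\gamma$ be the standard Gaussian measure on $\R^d$. Each $x$ belongs to $E_e$ for $\gamma$-a.e.\ $e$, and the \emph{Steiner point} of $\conv Y(t,x)$ is
\begin{equation}
\label{E_steiner}
\yy(t,x):=\int y_e(x)\,\gamma(de)\in\conv Y(t,x).
\end{equation}
It depends only on the set $Y(t,x)$, and it is continuous in $x$ at every point of $U_t$. By Fubini's theorem, $|\R^d\setminus E_e|=0$ for $\gamma$-a.e.\ $e$.

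\section{Area estimate and divergence of the velocity}
\label{S_area}

The next lemma is proved by the approximation with finitely many initial points used in \cite{BG,Car,BD,BB}. We give the details because $\cc$ is not assumed to be strictly convex.

\begin{lemma}
\label{L_area}
Let $0<s<t$ and $e\in\R^d$, and set $X^e_s(x):=y_e(x)+\frac st(x-y_e(x))$ for $x\in E_e$. Then
\[
(X^e_s)_\sharp\big(\mathcal L^d\llcorner_{E_e}\big)\le(t/s)^d\,\mathcal L^d .
\]
\end{lemma}

\begin{proof}
Let $F_k\subset F$ be a finite $k^{-2}$-net, with a fixed ordering. Put $f_x(y):=g(y)+\bc(t,x-y)$, and let $y^k(x)$ be the first minimizer in $F_k$ of $f_x(y)-e\cdot y/k$.

Let $x\in E_e$. The function $f_x$ is Lipschitz on $F$. Comparing with a point of $F_k$ close to $y_e(x)$, we get
\[
0\le f_x(y^k(x))-f_x(y_e(x))\le\frac1k\,e\cdot\big(y^k(x)-y_e(x)\big)+O(k^{-2}).
\]
Thus every limit point $y$ of $y^k(x)$ belongs to $Y(t,x)$ and satisfies $e\cdot y\ge e\cdot y_e(x)$. Hence $y^k(x)\to y_e(x)$.

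We claim that $X^k(x):=y^k(x)+\frac st(x-y^k(x))$ is injective. Assume that $X^k(x)=X^k(x')=z$, and let $y=y^k(x)$, $y'=y^k(x')$. By subadditivity,
\begin{align*}
\bc(t,x-y')+\bc(t,x'-y)&\le\bc(s,z-y')+\bc(t-s,x-z)\\
&\qquad+\bc(s,z-y)+\bc(t-s,x'-z)\\
&=\bc(t,x-y)+\bc(t,x'-y').
\end{align*}
Therefore both $y$ and $y'$ solve the discrete minimum problem at $x$ and at $x'$. Since we always select the first minimizer, $y=y'$, and then $x=x'$.

On each of the finitely many Borel sets where $y^k$ is constant, $X^k$ is a homothety of ratio $s/t$. So $\int\varphi(X^k(x))\,dx\le(t/s)^d\int\varphi$ for every non negative $\varphi\in C_c(\R^d)$. We conclude by Fatou's lemma.
\end{proof}

Let $A\subset U_t$ be compact and $0<s\le\sigma\le t$. By Lemma \ref{L_rays} we have $X_{t,\sigma}(A)\subset U_\sigma$ and $X_{t,s}=X_{\sigma,s}\circ X_{t,\sigma}$. Applying Lemma \ref{L_area} at time $\sigma$ with $e=0$, we obtain
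\begin{equation}
\label{E_area}
|X_{t,\sigma}(A)|\le(\sigma/s)^d\,|X_{t,s}(A)| .
\end{equation}

\begin{proposition}
\label{P_div}
For all $t>0$ the distribution $m_t=\frac1t\dive\yy(t)$ is a non negative Radon measure. If $A\subset U_t$ is compact and $|A|=0$, then
\[
\limsup_{s\nearrow t}\frac{|X_{t,s}(A)|}{t-s}\le m_t(A).
\]
\end{proposition}

\begin{proof}
Let $\varphi\in C^\infty_c(\R^d)$ be non negative, with $\varphi\ge1$ in a neighborhood of $A$. Let $e$ be such that $|\R^d\setminus E_e|=0$. By Lemma \ref{L_rays}, $X^e_s$ maps $E_e\setminus A$ into the complement of $X_{t,s}(A)$. Since $|A|=0$, Lemma \ref{L_area} gives, for $s$ close to $t$,
\[
\Big(\frac st\Big)^d\int\varphi\Big(x-\frac{t-s}{t}\big(x-y_e(x)\big)\Big)dx\le\int_{\R^d\setminus X_{t,s}(A)}\varphi\le\int\varphi-|X_{t,s}(A)| .
\]
Expanding the left hand side to first order in $t-s$, we find
\begin{align*}
\limsup_{s\nearrow t}\frac{|X_{t,s}(A)|}{t-s}&\le\frac dt\int\varphi\,dx+\frac1t\int\nabla\varphi\cdot(x-y_e)\,dx\\
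&=-\frac1t\int\nabla\varphi\cdot y_e\,dx .
\end{align*}
After integration with respect to $\gamma(de)$, the right hand side becomes $\langle m_t,\varphi\rangle$. The choice $A=\emptyset$ shows that $m_t\ge0$. For general $A$ we take the infimum over $\varphi$.
\end{proof}

We will use the positivity of $m_t$ through the following bound.

\begin{lemma}
\label{L_flux}
Let $S$ be a symmetric body, $x_0,y_0\in\R^d$ and $\lambda>0$. If $\yy(t,x)\in y_0+\lambda S$ for all $x\in x_0+2S$, then
\[
m_t(x_0+S)\le\frac{2^d\lambda}{t}\,|S| .
\]
\end{lemma}

\begin{proof}
The function $\varphi(x):=\min\{1,(2-\|x-x_0\|_S)_+\}$ satisfies, at a.e.\ $x$, the bound $|\nabla\varphi(x)\cdot z|\le\|z\|_S$ for all $z$. It is an admissible test function by mollification. Hence
\[
t\,m_t(x_0+S)\le t\int\varphi\,dm_t=-\int\nabla\varphi\cdot\big(\yy(t)-y_0\big)\,dx\le\lambda\,|2S| .\qedhere
\]
\end{proof}

\section{Covering of order convex sets by diamonds}
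\label{S_diamonds}

Let $\mathcal C\subset\R^N$ be as in Theorem \ref{T_diamonds}. We write $w\le w'$ if $w'-w\in\mathcal C$, and $w\ll w'$ if $w'-w\in\inter\mathcal C$. For $\xi\gg0$ set
\[
D(\xi):=[-\xi,\xi].
\]
This is a symmetric body; it is bounded because $\mathcal C$ is closed and contains no line. The diamonds are exactly the sets $w+D(\xi)=[w-\xi,w+\xi]$ with $\xi\gg0$. We have $D(\lambda\xi)=\lambda D(\xi)$ for $\lambda>0$, and $D(\xi)\subset D(\xi')$ if $\xi\le\xi'$. Put
\[
M:=4\cdot8^N,\qquad\theta:=(3M)^{-N}.
\]

\subsection{Selection of disjoint diamonds}

\begin{lemma}
\label{L_selection}
Let $G$ be open and order convex, with $|G|<\infty$. Then there are countably many points $w_i\in G$ and vectors $\xi_i\gg0$ such that:
\begin{enumerate}
\item the sets $B_i:=\inter\,[w_i+\xi_i,w_i+3\xi_i]$ are disjoint subsets of $G$;
\item if $z\in G$ and $z\ge w_i+\xi_i$, then $z\le w_i+M\xi_i$;
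\item $\sum_i|B_i|\ge\theta|G|$.
\end{enumerate}
\end{lemma}

Note that $|B_i|=|D(\xi_i)|$.

\begin{proof}
For $w\in G$ let
\[
\Theta(w):=\sup\big\{|D(\zeta)|:\ \zeta\gg0,\ w+\zeta\in G\big\}.
\]
This number is positive because $G$ is open. It is finite because, by order convexity, $|D(\zeta)|=2^N|[w,w+\zeta]|\le2^N|G|$. Choose $\xi(w)\gg0$ such that
\[
w+4\xi(w)\in G,\qquad|D(4\xi(w))|\ge\Theta(w)/2 .
\]
We claim that
\begin{equation}
\label{E_engulf}
w+\zeta\in G,\quad\zeta\ge\xi(w)\qquad\Longrightarrow\qquad\zeta\le M\xi(w).
\end{equation}
Write $\xi=\xi(w)$ and $r:=\|\zeta\|_{D(\xi)}$. The convex set $D(\zeta)$ contains $D(\xi)$ and the points $\pm\zeta$. Thus it contains the sets
\[
\frac jr\,\zeta+\frac12D(\xi),\qquad j\in\mathbb Z,\ |j|\le r/2 .
\]
In the norm $\|\cdot\|_{D(\xi)}$ these are balls of radius $1/2$ whose centers have mutual distance at least $1$. There are at least $r/2$ of them. Therefore
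\[
\frac r2\,2^{-N}|D(\xi)|\le|D(\zeta)|\le\Theta(w)\le2\cdot4^N|D(\xi)| .
\]
So $r\le M$, and \eqref{E_engulf} is proved.

The open set $B(w):=\inter\,[w+\xi(w),w+3\xi(w)]$ is contained in $[w,w+4\xi(w)]\subset G$. Let $\{B(w_i)\}_i$ be a maximal disjoint family of these sets, which is necessarily countable, and let $\xi_i:=\xi(w_i)$. Then Points (1) and (2) hold.

Let $w\in G$. By maximality there are $i$ and $z\in B(w)\cap B_i$. The point $z+\xi(w)$ belongs to $[w,w+4\xi(w)]\subset G$, and $z+\xi(w)\ge w_i+\xi_i$. By Point (2) we get $z+\xi(w)\le w_i+M\xi_i$. Since $z\ge w_i$, this gives $\xi(w)\le M\xi_i$. Consequently
\[
w_i-3M\xi_i\le z-3\xi(w)\le w\le z\le w_i+3\xi_i .
\]
Thus the sets $w_i+3M\,D(\xi_i)$ cover $G$, and Point (3) follows.
\end{proof}

\subsection{Proof of Theorem \ref{T_diamonds}}

We construct a decreasing sequence of families $\mathcal F_k$, $k\ge1$, starting from
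\[
\mathcal F_1:=\big\{(w,\xi):\ \xi\gg0,\ w+D(\xi)\subset Z\big\}.
\]
Given $\mathcal F_k$, let
\[
G_k:=\Big\{z:\ w'-\frac{\xi'}k\ll z\ll w+\frac\xi k\ \text{ for some }(w,\xi),(w',\xi')\in\mathcal F_k\Big\}.
\]
The set $G_k$ is open and order convex. It is contained in $Z$ because $Z$ is order convex. Let $w_{k,i}$, $\xi_{k,i}$, $B_{k,i}$ be given by Lemma \ref{L_selection} applied to $G_k$. We obtain $\mathcal F_{k+1}$ by removing from $\mathcal F_k$ all the pairs $(w,\xi)$ such that
\begin{equation}
\label{E_removed}
w+\frac{\xi}{k+1}\ge w_{k,i}+\xi_{k,i}\qquad\text{for some }i .
\end{equation}

\emph{Step 1: every pair is removed.} Clearly $G_{k+1}\subset G_k$. Moreover $G_{k+1}$ does not meet any $B_{k,i}$. Indeed, a common point $z$ would satisfy
\[
w_{k,i}+\xi_{k,i}\le z\le w+\frac{\xi}{k+1}
\]
for some $(w,\xi)\in\mathcal F_{k+1}$, which is excluded by construction. By Points (1) and (3) of Lemma \ref{L_selection} we get $|G_{k+1}|\le(1-\theta)|G_k|$, and hence
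\begin{equation}
\label{E_decay}
\sum_i|D(\xi_{k,i})|\le|G_k|\le(1-\theta)^{k-1}|Z| .
\end{equation}
If $(w,\xi)\in\mathcal F_k$, then $G_k$ contains the interior of $w+D(\xi/k)$. Thus $k^{-N}|D(\xi)|\le(1-\theta)^{k-1}|Z|$, which is false for large $k$.

\emph{Step 2: the removed diamonds are covered.} Assume that $(w,\xi)\in\mathcal F_k$ satisfies \eqref{E_removed} with the index $i$. For $\frac1{k+1}\le\lambda<\frac1k$ the point $w+\lambda\xi$ belongs to $G_k$, and Point (2) of Lemma \ref{L_selection} applies to it. Letting $\lambda\nearrow1/k$, we obtain
\[
w_{k,i}\le w+\frac\xi{k+1}\le w+\frac\xi k\le w_{k,i}+M\xi_{k,i}.
\]
In particular $\xi\le k(k+1)M\xi_{k,i}$. The same inequalities give $w-\xi\ge w_{k,i}-2\xi$ and $w+\xi\le w_{k,i}+M\xi_{k,i}+\xi$. Therefore
\[
w+D(\xi)\subset K_{k,i}:=w_{k,i}+2k(k+1)M\,D(\xi_{k,i}).
\]

By the two steps, every diamond contained in $Z$ is contained in some $K_{k,i}$. By \eqref{E_decay},
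\[
\sum_{k,i}|K_{k,i}|\le|Z|\sum_{k\ge1}\big(2k(k+1)M\big)^N(1-\theta)^{k-1},
\]
and the series converges to a number depending only on $N$. \qed

\section{Covering of the optimal rays by convex tubes}
\label{S_tubes}

\subsection{Proof of Theorem \ref{T_tubes}}

We work in the setting \eqref{E_setting}, and we may assume $A\ne\emptyset$. For $x\in A$ let $y(x)$ be the minimizer and $v(x):=(x-y(x))/t$. Both maps are continuous on $A$. The set swept by the rays,
\[
\mathcal T:=\big\{(\sigma,X_{t,\sigma}(x)):\ x\in A,\ s\le\sigma\le t\big\}\subset\R^{d+1},
\]
is compact, and by \eqref{E_area}
\begin{equation}
\label{E_swept}
|\mathcal T|\le(t-s)(t/s)^d\,|X_{t,s}(A)| .
\end{equation}

\emph{Step 1: perturbation of the cost.} If $\cc$ is not strictly convex, broken paths can be optimal too. To penalize them we add a small quadratic term, as is customary in the Monge problem (see for instance \cite{AKP}). For $\eta>0$ let
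\[
\cc_\eta(v):=\cc(v)+\eta|v|^2,\qquad\bc_\eta(\tau,z):=\bc(\tau,z)+\eta\frac{|z|^2}\tau .
\]
On $A\times A$ define the continuous functions
\begin{align*}
\Delta(x,x')&:=g(y(x'))+\bc\big(t,x-y(x')\big)-u(t,x),\\
\rho(x,x')&:=\frac{|x-y(x)|^2-|x-y(x')|^2}{t}.
\end{align*}
We have $\Delta\ge0$. Since $A\subset U_t$, the function $\Delta$ vanishes only when $y(x')=y(x)$, and then $\rho$ vanishes too. Set
\[
\eps=\eps(\eta):=\eta^2+\max_{A\times A}(\eta\rho-\Delta).
\]
The maximum is non negative, as one sees by taking $x=x'$, so $\eps>0$. By compactness, $\max(\rho-\Delta/\eta)$ converges as $\eta\searrow0$ to the maximum of $\rho$ on $\{\Delta=0\}$, which is $0$. Hence
\begin{equation}
\label{E_eps}
\eps/\eta\to0\qquad\text{as }\eta\searrow0 .
\end{equation}

\emph{Step 2: the order convex set.} Consider in $\R^{d+2}$ the order induced by
\[
\mathcal C_\eta:=\big\{(\tau,z,a):\ \tau>0,\ a\ge\bc_\eta(\tau,z)\big\}\cup\big\{(0,0,a):\ a\ge0\big\}.
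\]
This is a convex cone containing no line, and it is closed because $\cc_\eta$ is superlinear. Its interior is $\{\tau>0,\ a>\bc_\eta(\tau,z)\}$. Let $\ee:=(0,0,1)$, and lift the ray of $x\in A$ to the increasing curve
\[
P_x(\sigma):=\big(\sigma,\ X_{t,\sigma}(x),\ g(y(x))+\sigma\,\cc_\eta(v(x))\big),\qquad0\le\sigma\le t .
\]
Define
\begin{align*}
Q_x&:=\big[P_x(s)-\eps\ee,\ P_x(t)+\eps\ee\big],\\
Z_\eta&:=\bigcup_{x,x'\in A}\big[P_{x'}(s)-\eps\ee,\ P_x(t)+\eps\ee\big].
\end{align*}
The set $Q_x$ is a diamond, and it contains $P_x(\sigma)+a\ee$ for $s\le\sigma\le t$ and $|a|\le\eps$. The set $Z_\eta$ is closed and order convex. It contains all the $Q_x$, and the first coordinate of its points lies in $[s,t]$.

We claim that
\begin{equation}
\label{E_vol_Z}
|Z_\eta|\le3\eps\big(|\mathcal T|+o(1)\big)\qquad\text{as }\eta\searrow0 .
\end{equation}
Fix $(\sigma,z)$ with $s<\sigma<t$, and put
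\begin{align*}
a^-(x')&:=g(y(x'))+\bc_\eta\big(\sigma,z-y(x')\big)-\eps,\\
a^+(x)&:=u(t,x)+\eta\frac{|x-y(x)|^2}t-\bc_\eta(t-\sigma,x-z)+\eps .
\end{align*}
Since $P_{x'}(0)\le P_{x'}(s)$, a point $(\sigma,z,a)\in Z_\eta$ satisfies $a^-(x')\le a\le a^+(x)$ for some $x,x'\in A$.

Now let $x,x'\in A$ be arbitrary, and write $y'=y(x')$ and $z'=y'+\frac\sigma t(x-y')$. We use the subadditivity of $\bc$, the identity
\[
\frac{|z-y'|^2}\sigma+\frac{|x-z|^2}{t-\sigma}=\frac{|x-y'|^2}t+\frac t{\sigma(t-\sigma)}|z-z'|^2
\]
and the bound $\sigma(t-\sigma)\le t^2/4$. They give
\begin{equation}
\label{E_gap}
\begin{split}
a^+(x)-a^-(x')&\le2\eps+\eta\rho(x,x')-\Delta(x,x')-\frac{4\eta}t|z-z'|^2\\
&\le3\eps-\frac{4\eta}t|z-z'|^2 .
\end{split}
\end{equation}
Hence the section of $Z_\eta$ over $(\sigma,z)$ has diameter at most $3\eps$. If this section is not empty, then the left hand side of \eqref{E_gap} is non negative for some $x,x'$. For this pair
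\[
\Delta(x,x')\le2\eps+\eta\max\rho,\qquad|z-z'|^2\le\frac{3t\eps}{4\eta}.
\]
By compactness, the first inequality implies $|y(x')-y(x)|=o(1)$. By \eqref{E_eps}, the second one implies $|z-z'|=o(1)$. Thus $|z-X_{t,\sigma}(x)|=o(1)$, uniformly in $(\sigma,z)$. The measure of the $r$-neighborhood of the compact set $\mathcal T$ tends to $|\mathcal T|$ as $r\searrow0$, so \eqref{E_vol_Z} follows from Fubini's theorem.

\emph{Step 3: from diamonds to tubes.} Apply Theorem \ref{T_diamonds} to $Z_\eta$, with $N=d+2$. Keep only the diamonds $K_i$ which contain some $Q_x$, and for each of them choose $x_i\in A$ with $Q_{x_i}\subset K_i$. The set $K_i':=K_i-K_i$ is a symmetric body of volume $2^{d+2}|K_i|$. Define the symmetric body
\[
S_i:=\big\{z\in\R^d:\ (0,z,a)\in K_i'\text{ for some }a\in\R\big\}.
\]
For each $x\in A$ there is $i$ such that $Q_x\subset K_i$. Then $P_x(\sigma)-P_{x_i}(\sigma)\in K_i'$ for all $\sigma\in[s,t]$, so that $x\in A_i$. Thus the sets \eqref{E_Ai} cover $A$.

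The body $K_i'$ contains the three sets
\[
K_i'\cap\{\tau=0\},\qquad\{a\ee:\ |a|\le2\eps\},\qquad\big\{\lambda\big(P_{x_i}(t)-P_{x_i}(s)\big):\ |\lambda|\le1\big\}.
\]
The sum of the first two lies in $\{\tau=0\}$ and has $(d+1)$-dimensional measure at least $4\eps|S_i|$. The sum of all three is contained in $3K_i'$. Hence
\[
8\eps(t-s)|S_i|\le6^{d+2}|K_i| .
\]
The constant of Theorem \ref{T_diamonds} does not depend on the cone, so \eqref{E_vol_Z} gives
\[
\sum_i|S_i|\le C_d\frac{|Z_\eta|}{\eps(t-s)}\le\frac{C_d}{t-s}\big(|\mathcal T|+o(1)\big).
\]
By \eqref{E_swept}, this is \eqref{E_tubes} for $\eta$ small enough. \qed

\subsection{Consequences of the covering}

The maps $\sigma\mapsto X_{t,\sigma}(x)$ are affine. For $0\le\sigma\le t$ we have $X_{t,\sigma}=\alpha X_{t,s}+(1-\alpha)X_{t,t}$ with $\alpha=\frac{t-\sigma}{t-s}$, and $|\alpha|+|1-\alpha|\le\frac{2t}{t-s}$. Hence the tubes extend to time $0$:
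\begin{equation}
\label{E_extend}
X_{t,\sigma}(x)-X_{t,\sigma}(x_i)\in\frac{2t}{t-s}\,S_i\qquad\text{for }x\in A_i,\ 0\le\sigma\le t .
\end{equation}
Letting $\delta\searrow0$ in \eqref{E_tubes}, we obtain the following.

\begin{corollary}
\label{C_null}
Let $A\subset U_t$ be compact. If $|X_{t,s}(A)|=0$ for some $s\in(0,t)$, then $|X_{t,\sigma}(A)|=0$ for all $\sigma\in[0,t]$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{C_transport}]
The midpoint of a pair in $(y+S)\times(x+S)$ belongs to $\frac{x+y}2+S$. This gives $[\pi]\le\|\mu_{1/2}\|_\infty$.

For the other inequality we may assume $[\pi]<\infty$. Let $F$ be the support of the first marginal. The cost is locally Lipschitz and the marginals have compact support. By Kantorovich duality \cite[Theorem 5.10]{Vil} there is thus a Lipschitz function $g:F\to\R$ such that, in the setting \eqref{E_setting}, $y\in Y(1,x)$ for all $(y,x)\in\supp\pi$.

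Given a compact set $E\subset\R^d$, let $\Gamma$ be the set of pairs in $\supp\pi$ whose midpoint is in $E$, and let
\[
A:=\big\{y+\tfrac34(x-y):\ (y,x)\in\Gamma\big\}.
\]
By Lemma \ref{L_rays}, $A$ is a compact subset of $U_{3/4}$ and $X_{3/4,1/2}(A)\subset E$. Theorem \ref{T_tubes} with $s=1/2$ and $t=3/4$ gives tubes such that $\sum_i|S_i|\le C_d|E|+\delta$. Extending them to the times $0$ and $1$, we see that $\Gamma$ is covered by translates of the sets $5S_i\times5S_i$, one for each $i$. Therefore
\[
\mu_{1/2}(E)=\pi(\Gamma)\le5^d[\pi]\big(C_d|E|+\delta\big),
\]
and we let $\delta\searrow0$.
\end{proof}

\section{Proof of Theorem \ref{T_main}}
\label{S_proof}

\emph{Point (1).} Let $x_i$, $S_i$, $A_i$ be as in Theorem \ref{T_tubes}, and set $y_i:=X_{t,0}(x_i)$ and $\lambda:=\frac{4t}{t-s}$. By \eqref{E_extend}, the minimizer of each $x\in A_i$ belongs to $y_i+\frac\lambda2S_i$. Hence the compact set $A_i$ is contained in the open set
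\[
O_i:=\big\{x:\ Y(t,x)\subset y_i+\lambda\inter S_i\big\}.
\]
Consider the problem \eqref{E_setting} with $F$ replaced by $F\cap(y_i+\lambda S_i)$, and mark the corresponding objects with a superscript $i$. For $x\in O_i$ we have $Y^i(t,x)=Y(t,x)$, and thus $\yy^i(t,x)=\yy(t,x)$. It follows that $m^i_t=m_t$ in $O_i$.

On the other hand, $\yy^i(t,x)\in y_i+\lambda S_i$ for all $x\in\R^d$. Since $A_i\subset x_i+S_i$, Proposition \ref{P_div} and Lemma \ref{L_flux}, applied to the restricted problem, give
\[
m_t(A_i)=m^i_t(A_i)\le m^i_t(x_i+S_i)\le\frac{2^{d+2}}{t-s}\,|S_i| .
\]
We sum over $i$, use \eqref{E_tubes} and let $\delta\searrow0$. This proves \eqref{E_main_est}.

\emph{Point (2).} If $A\subset U_t$ and $|A|=0$, then $\kappa_t(A)=m_t(A)$. So \eqref{E_two_sided} follows from Proposition \ref{P_div} and Point (1).

\emph{Point (3).} Take finitely many times $T\le t_1<\dots<t_n\le2T$ and compact sets $A^j\subset U_{t_j}\cap B(0,R)$ with $|A^j|=0$. Let $s:=T/2$ and
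\[
E^j:=X_{t_j,s}(A^j)\subset B(0,R+2\Lambda T).
\]
We claim that $|E^i\cap E^j|=0$ for $i<j$. Consider the compact set
\[
A:=\big\{x\in A^j:\ X_{t_j,t_i}(x)\in A^i\big\}.
\]
If a ray ending in $A^i$ and a ray ending in $A^j$ meet at time $s$, then by Lemma \ref{L_rays} the second one extends the first one. Therefore $E^i\cap E^j\subset X_{t_j,s}(A)$. Since $|X_{t_j,t_i}(A)|\le|A^i|=0$ and $t_i<t_j$, the claim follows from Corollary \ref{C_null}.

We have $t_j/s\le4$ and $t_j-s\ge T/2$. By Point (1) and the claim,
\[
\sum_{j=1}^n\kappa_{t_j}(A^j)\le\frac{C_d}T\sum_{j=1}^n|E^j|\le\frac{C_d}T\,\big|B(0,R+2\Lambda T)\big| .
\]
The measure $\kappa_{t_j}$ is concentrated on a negligible Borel subset of $U_{t_j}$. By inner regularity, the supremum of $\kappa_{t_j}(A^j)$ over the admissible sets $A^j$ is $\kappa_{t_j}(B(0,R))$. As the times $t_j$ were arbitrary, \eqref{E_sum} is proved.

A finite sum of non negative terms has at most countably many non zero terms. Taking $T=2^k$, $k\in\mathbb Z$, and $R\in\mathbb N$, we conclude that $\kappa_t=0$ for all but countably many $t$. \qed

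\subsection{The case of a differentiable Hamiltonian}

\begin{proof}[Proof of Theorem \ref{T_C1}]
By Section \ref{Ss_reduction} we can assume that $\cc$ is finite and strictly convex, and we know that $\vv(t)=\nabla H(\nabla u(t))$ a.e.

The rectifiability of $\Sigma_t$ follows from a standard cone argument. Let $V(x):=(x-Y(t,x))/t$, and assume that $V(x)$ contains two points $v_1\ne v_2$. The inequality
\begin{equation}
\label{E_strict}
\cc(w_1-h)+\cc(w_2+h)<\cc(w_1)+\cc(w_2)
\end{equation}
holds for $(w_1,w_2,h)=(v_1,v_2,\frac{v_1-v_2}2)$. So it holds on a product $O_1\times O_2\times O_3$ of balls with rational centers and radii which contains this point. By convexity, it remains true if $h\in O_3$ is replaced by $\tau h$, $0<\tau\le1$.

Let $E$ be the set of points $x$ such that $V(x)$ meets both $O_1$ and $O_2$. Suppose that $x,x'\in E$ and $x'-x=t\tau h$ with $h\in O_3$ and $0<\tau\le1$. Choose $w_2\in V(x)\cap O_2$ and $w_1\in V(x')\cap O_1$. By \eqref{E_touch},
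\begin{align*}
u(t,x')-u(t,x)&\le t\big(\cc(w_2+\tau h)-\cc(w_2)\big),\\
u(t,x)-u(t,x')&\le t\big(\cc(w_1-\tau h)-\cc(w_1)\big),
\end{align*}
and the sum of these inequalities contradicts \eqref{E_strict}. Hence $E-E$ avoids a truncated open cone with vertex $0$. It follows that every subset of $E$ of small diameter lies in a Lipschitz graph. Countably many sets $E$ cover $\Sigma_t$.

Next, Lemma \ref{L_flux} with a Euclidean ball gives
\[
m_t\big(B(x,r)\big)\le\frac{C_d}t\,r^{d-1}\sup_{|x'-x|\le2r}|\yy(t,x')-\yy(t,x)| .
\]
The supremum is at most $2\Lambda t+2r$, and it tends to $0$ with $r$ if $x\in U_t$. So the upper $(d-1)$-dimensional density of $m_t$ is at most $C_d\Lambda$ everywhere, and it is $0$ on $U_t$. If this density is at most $\lambda$ on a Borel set, then $m_t\le2^{d-1}\lambda\,\mathcal H^{d-1}$ on that set \cite[Theorem 2.56]{AFP}. Therefore $m_t\llcorner_{\Sigma_t}=\vartheta_t\,\mathcal H^{d-1}\llcorner_{\Sigma_t}$ with $0\le\vartheta_t\le C_d\Lambda$, and $\kappa_t$ vanishes on sets of finite $\mathcal H^{d-1}$-measure.

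Since $|\Sigma_t|=0$, the singular part of $m_t$ is $m_t\llcorner_{\Sigma_t}+\kappa_t$. The decomposition now follows from \eqref{E_mt}, and the last assertion from Theorem \ref{T_main}.
\end{proof}

\subsection{Two examples}

The first example is classical, compare \cite{AD}.

\begin{example}
\label{Ex_times}
Let $d=1$, $H(p)=p^2/2$ and $t_0>0$. Let $w$ be a concave Lipschitz function such that $-w''$ is the Cantor measure, and take
\[
g(y):=\max_x\Big\{w(x)-\frac{|x-y|^2}{2t_0}\Big\}.
\]
Since $x^2/(2t_0)-w(x)$ is convex, Legendre duality gives $u(t_0)=w$. Hence $\kappa_{t_0}=-w''\ne0$.
\end{example}

\begin{example}
\label{Ex_nonrect}
Let $d=2$ and $H(p)=|p_2|$. Then $Y(t,x)$ is the set of minimizers of $g$ on the segment $\{x_1\}\times[x_2-t,x_2+t]$, and $\vv_1=0$.

Let $W:\R\to\R$ be continuous and periodic, and not Lipschitz on any set of positive measure. Such a function is obtained from a continuous function which is nowhere approximately differentiable \cite{Jar}. Set $r(x):=|x_2-W(x_1)|$. Let $E\subset[0,1]$ be a compact nowhere dense set of positive measure containing $0$ and $1$, and let $(a_k,b_k)$, $k\ge1$, be the components of $[0,1]\setminus E$. By the uniform continuity of $W$, the sets $\{r\le a_k\}$ and $\{r\ge b_k\}$ have distance $\delta_k>0$. Define the Lipschitz function
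\[
g(y):=-\sum_k2^{-k}\min\big\{\delta_k,\ \dist(y,\{r\le a_k\})\big\}.
\]

Fix $t\in E\cap(0,1)$, and let $g_t:=-\sum_{b_k\le t}2^{-k}\delta_k$. If $r(y)\le t$, then $g(y)\ge g_t$. If $r(y)>t$, then there is $k$ with $t\le a_k<r(y)$, and so $g(y)<g_t$. Hence, for $0<r(x)<t$, the set $Y(t,x)$ is contained in $\{r>t\}$. This gives
\[
\big|\vv_2(t,x)+\operatorname{sign}(x_2-W(x_1))\big|\le r(x)/t .
\]
Thus on every vertical line $\vv_2(t)$ has a jump of size $-2$ at $x_2=W(x_1)$. By slicing, the restriction of $\dive\vv(t)=\partial_2\vv_2(t)$ to the graph of $W$ is $-2\,(\mathrm{id},W)_\sharp\mathcal L^1$.

This measure is singular, and it gives no mass to any Lipschitz curve. Otherwise the first component of the curve would be bi-Lipschitz on a set of parameters of positive measure which is mapped into the graph, and $W$ would be Lipschitz on a set of positive measure. So for every $t\in E\cap(0,1)$ the singular part of $\dive\vv(t)$ is not concentrated on a rectifiable set. In agreement with Theorem \ref{T_main}, the graph of $W$ is contained in $\Sigma_t$.
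\end{example}

\end{document}
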